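# A Ranking of Eight Formulations for the Generalized Minimum Spanning Tree Problem by Branch-and-Cut Tree Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feremans, Labbé and Laporte compared eight formulations for the *Generalized Minimum Spanning Tree Problem* and found that four share the strongest linear relaxation. This article compares the same formulations by the size of the smallest tree that proves optimality, with integer costs and all variables declared integer. When general disjunctions and split cuts are allowed, the formulations form a chain of exactly four levels. Formulations on one level are equivalent up to a polynomial factor. Each level needs exponentially large trees on some instances that the next level solves with linear size trees, even with clusters of at most two vertices and costs in $\{1,2\}$. The four formulations with the strongest relaxation occupy three different levels. We also obtain the complete ranking for branching on single variables without cuts.

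**Keywords:** spanning trees, integer linear programming, branch-and-cut, extended formulations.

## 1 Introduction

This article asks whether formulations of the *Generalized Minimum Spanning Tree Problem* (GMSTP) that give the same bound remain equivalent once branching and cutting begin. An instance consists of a set $V$ of $n$ vertices, a partition of $V$ into *clusters* $V_k$ ($k\in K$), and an integer cost $c_{ij}$ for each edge of the set $E$ of all pairs lying in different clusters. One seeks a cheapest tree having exactly one vertex in every cluster. Myung, Lee and Tcha [14] gave four formulations, and Feremans, Labbé and Laporte [8] added four more. The latter authors proved that *ucsub*, *dcsub*, *fcut* and *mflow* have the same relaxation in the edge and vertex variables, and that it is strictly stronger than the other four. They pointed out that *ucsub* has the fewest variables among these, and their branch-and-cut algorithm [9] works with undirected variables.

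We measure a formulation by the smallest branch-and-cut tree that proves optimality, allowing split disjunctions and split cuts on all its variables. For a common root cluster, the eight formulations are then ordered as
$$
ucut\;\prec\;\{usub,\ ucsub\}\;\prec\;\{dcut,\ dsub,\ dcsub,\ fcut\}\;\prec\;mflow .
$$
A formulation is never more than polynomially worse than one in the same group or to its left, and it can be exponentially better than every one to its left. This order cuts across the order of the relaxations. For example, *dcut* has a weaker relaxation than *ucsub*, yet it has trees of linear size on instances where every tree for *ucsub* has at least $2^{n/12}/n$ leaves. We also show that changing the root cluster can have an exponential effect on the third group. These are worst case statements about smallest trees, and they do not account for the time spent in a node.

It is known that additional variables can help. Bodur, Dash and Günlük [3] showed that split cuts can be stronger in an extended formulation. Dey, Dubey, Molinaro and Shah [6] deduced that every binary program has a specially constructed extension, possibly of exponential size, with a tree of linear size. Exponential lower bounds for general disjunctions were obtained by Dadush and Tiwari [4] for the cross-polytope and by Dey, Dubey and Molinaro [5] for packing, covering and traveling salesman instances. Our lower bounds use the hiding sets of Kaibel and Weltge [13], which Gläser and Pfetsch [12] applied to branching trees. The contribution here is the complete classification of the standard GMSTP models, together with the instances that separate them. To our knowledge, these models have not been compared in this way.

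Section 2 recalls the formulations and defines tree size. Section 3 converts trees between formulations. Three families of instances are built in Section 4, and their lower bounds are proved in Section 5. Section 6 treats a fourth family, needed when cuts are not allowed. The rankings are assembled in Section 7, and Section 8 concludes.

## 2 Notations

We assume $|K|\ge3$ and let $\rho$ be the largest cluster size. A *root cluster* $V_1$ is given with the instance. For $S\subseteq V$, let $E(S)$ and $\delta(S)$ be the sets of edges with two ends and one end in $S$. Each edge gives two opposite arcs, and $\delta^-(S)$, $\delta^+(S)$ are the sets of arcs entering and leaving $S$. The variables are $y_i$ for vertices, $x_{ij}$ for edges, $w_{ij}$ for arcs, and $f^k_{ij}$ for the flow from $V_1$ to $V_k$. All are binary. We write $x(E')$ for the sum of $x$ over $E'$, and likewise for the other variables. The constraints are

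$$
\begin{aligned}
y(V_k)&=1 &&(k\in K), &&(1)\\
x(E)&=|K|-1, && &&(2)\\
x(\delta(S))&\ge y_i+y_j-1 &&(i\in S,\ j\notin S), &&(3)\\
x(E(S))&\le y(S)-y_i &&(i\in S,\ 2\le|S|\le n-1), &&(4)\\
x(E(S))&\le y(S)-1 &&(S\text{ contains a cluster},\ 2\le|S|\le n-1), &&(5)\\
w_{ij}+w_{ji}&=x_{ij} &&(\{i,j\}\in E), &&(6)\\
w(\delta^-(S))&\ge y_i &&(i\in S\subseteq V\setminus V_1), &&(7)\\
w_{ij}&\le y_i &&(i\in V_1,\ j\notin V_1), &&(8)\\
w(\delta^-(j))&=y_j &&(j\notin V_1), &&(9)\\
w(\delta^-(V_1))=0,\quad w(\delta^-(V_k))&\le1 &&(k\ne1), &&(10)\\
w(\delta^-(S))&\ge y(S\cap V_k)-y(S\cap V_1) &&(\emptyset\neq S\subset V,\ k\ne1), &&(11)\\
f^k(\delta^+(i))-f^k(\delta^-(i))&=\begin{cases}y_i&(i\in V_1)\\-y_i&(i\in V_k)\\0&\text{otherwise}\end{cases} &&(k\ne1), &&(12)\\
0\le f^k&\le w &&(k\ne1). &&(13)
\end{aligned}
$$

The formulations of [8] minimize $cx$ subject to the following constraints.

| Formulation | Constraints |
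|---|---|
| *ucut* | (1), (2), (3) |
| *usub* | (1), (2), (4) |
| *ucsub* | (1), (2), (5) |
| *dcut* | (1), (2), (6), (7), (8) |
| *dsub* | (1), (2), (4), (6), (9) |
| *dcsub* | (1), (2), (5), (6), (9) |
| *fcut* | (1), (6), (10), (11) |
| *mflow* | (1), (6), (10), (12), (13) |

The last five are called *directed*. Let $\mathcal Q_F$ be the linear relaxation of formulation $F$ in the space of all its variables, each restricted to $[0,1]$. The next lemma comes from [8, 14]. The inclusions are stated there for projections, so we recall why they hold in the full space.

**Lemma 1.**

a) The relaxation of every directed formulation satisfies (2), (9), $w(\delta^-(V_1))=0$ and
$$
x(E(S))+w(\delta^-(S))=y(S\setminus V_1)\qquad(S\subseteq V).\tag{14}
$$

b) $\mathcal Q_{ucsub}\subseteq\mathcal Q_{usub}\subseteq\mathcal Q_{ucut}$ and $\mathcal Q_{fcut}=\mathcal Q_{dcsub}\subseteq\mathcal Q_{dsub}\subseteq\mathcal Q_{dcut}$. Deleting $f$ maps $\mathcal Q_{mflow}$ onto $\mathcal Q_{fcut}$. Deleting $w$ maps $\mathcal Q_{dcsub}$ into $\mathcal Q_{ucsub}$ and $\mathcal Q_{dsub}$ into $\mathcal Q_{usub}$.

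**Proof.** By Gale's theorem [11], (11) is the condition for flows satisfying (12) and (13) to exist. This settles the projection of $\mathcal Q_{mflow}$.

a) Each of (7), (9) and (11) gives $w(\delta^-(j))\ge y_j$ for $j\notin V_1$. These lower bounds sum to $|K|-1$, while (2) or (10) bounds the sum of all arc variables by $|K|-1$. Hence they are tight and $w(\delta^-(V_1))=0$. Summing in-degrees over $V$ gives (2), and over $S$ gives (14).

b) Consider the inequalities $x(E(S))\le y(S\setminus V_k)$ for all $S$ and $k$. They include (5) and imply (4). They follow from (5) applied to $S\cup V_k$, or from (2) if that set is $V$. Under (14) they are (11) for $k\ne1$, and they hold automatically for $k=1$. Next, (4) implies (7) by (14), and implies (8) when $S=\{i,j\}$. Finally, (4) for $S$ and $V\setminus S$, together with (2), gives (3). ∎

Let $z^*$ be the optimal value and $\xi$ the vector of all variables of $F$. A *tree for $F$* is a binary tree whose internal nodes branch on disjunctions
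$$\pi\xi\le\pi_0\quad\text{or}\quad\pi\xi\ge\pi_0+1,$$
with $\pi,\pi_0$ integer, and whose leaves are all *empty*. A node is empty if no point of $\mathcal Q_F$ satisfies both the branching inequalities leading to it and the *cutoff* $cx\le z^*-1$. Let $T(F)$ be the least number of leaves of such a tree. Let $T^0(F)$ be the least number when each branching fixes a single variable to 0 or 1, so that $T(F)\le T^0(F)$.

The quantity $T(F)$ also accounts for split cuts, which include Chvátal–Gomory and lift-and-project cuts (see Beame et al. [2]). To see this, scale a cut $\alpha\xi\le\beta$ so that $\alpha$ is integer, and branch on $\alpha\xi\le\lfloor\beta\rfloor$. The other branch is closed with two leaves by the split that produced the cut. Thus a branch-and-cut proof with $N$ leaves and $M$ split cuts gives $T(F)\le N+2M$. The constraints of $F$ itself are available free of charge.

**Lemma 2.** If an integer linear map that preserves $x$ sends $\mathcal Q_F$ into $\mathcal Q_{F'}$, then $T(F)\le T(F')$. If the map is the identity or only deletes variables, then also $T^0(F)\le T^0(F')$.

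**Proof.** Compose each disjunction of a tree for $F'$ with the map. A point in a leaf of the new tree would be sent to a point in a leaf of the old one. ∎

In particular, Lemma 2 applies to every relation in Lemma 1b.

## 3 Three simulations

Branching on $y_i$ for all but one vertex of $V_k$ produces $|V_k|$ nodes. In each of them, some vertex of $V_k$ has $y_i=1$. We call this *enumerating* $V_k$.

**Proposition 3.** $T(dcut)\le|V_1|\,T(dsub)$ and $T^0(dcut)\le|V_1|\,T^0(dsub)$.

**Proof.** Enumerate $V_1$. It suffices to show that a point of $\mathcal Q_{dcut}$ with $y_o=1$ for some $o\in V_1$ lies in $\mathcal Q_{dsub}$, since a tree for *dsub* can then be attached to each node. By Lemma 1a only (4) needs checking. By (14) it reads
$$
w(\delta^-(S))+y(S\cap V_1)\ge y_i\qquad(i\in S).\tag{15}
$$
This is clear if $i\in V_1$ or $o\in S$. Otherwise $y(S\cap V_1)=0$, so $w$ vanishes on the arcs leaving $S\cap V_1$ by (8). Then (7) gives $w(\delta^-(S))\ge w(\delta^-(S\setminus V_1))\ge y_i$. ∎

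**Proposition 4.** $T(usub)\le(1+2n^2\rho)\,T(ucsub)$ and $T(dsub)\le(1+2n^2\rho)\,T(dcsub)$.

**Proof.** Let $(F,F')$ be either pair. Then $\mathcal Q_{F'}$ is the part of $\mathcal Q_F$ that satisfies (5). Consider a leaf of a tree for $F'$. As in [4, 5], we apply Helly's theorem. There are at most $n+3|E|\le 2n^2-1$ variables, so at most $2n^2$ inequalities (5) need be added to $F$ to make this leaf empty.

For each of these in turn, branch on
$$x(E(S))-y(S)\le-1\quad\text{or}\quad x(E(S))-y(S)\ge0,$$
and continue in the first branch. In the second branch, enumerate a cluster contained in $S$. Each resulting node has $y_i=1$ for some $i\in S$, and is empty by (4). The last node contains all the required inequalities, so it is empty too. The original leaf has been replaced by at most $1+2n^2\rho$ leaves. ∎

The flow variables allow the root to be moved at no cost.

**Proposition 5.** For every $k\in K$, the value $T(mflow)$ with root $V_1$ is at most the value $T(dcsub)$ with root $V_k$.

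**Proof.** For $k=1$, use Lemmas 1 and 2. For $k\ne1$, put $w'_{ij}=w_{ij}-f^k_{ij}+f^k_{ji}$. Then $w'\ge0$ by (13), and $w'$ satisfies (6). Moreover,
$$
w'(\delta^-(j))=w(\delta^-(j))+f^k(\delta^+(j))-f^k(\delta^-(j)),
$$
which equals $y_j$ for every $j\notin V_k$ by Lemma 1a and (12). Since $(x,y)$ satisfies (1), (2) and (5), the point $(x,y,w')$ lies in the relaxation of *dcsub* with root $V_k$. Lemma 2 applies. ∎

## 4 Three instances with small trees

Let $m\ge3$ and $(\lambda,\mu)\in\{(1,1),(2,1),(2,2)\}$. In the instance $I_m(\lambda,\mu)$, the edges listed below are *cheap* and cost 1. All other edges cost 2, so the triangle inequality holds.

The *left core* is a cheap cycle $u_1,\dots,u_m$. If $\mu=2$, the *right core* is a cheap cycle $v_1,\dots,v_m$. If $\mu=1$, it is a single vertex $v=v_1=\dots=v_m$. Each core vertex is a cluster, and core indices are taken modulo $m$.

The cores are joined by $m$ *switches*. Switch $h$ has the clusters $\{p^h\}$, $\{q^h\}$ and $\{a^h_{rs},b^h_{rs}\}$ for $1\le r\le\lambda$, $1\le s\le\mu$. Its cheap edges are $\{p^h,q^h\}$ and the edges of the paths
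$$
\begin{aligned}
\text{left leg }r:&\quad p^h,\ a^h_{r1},\dots,a^h_{r\mu},\ u_{h+r-1}&&(1\le r\le\lambda),\\
\text{right leg }s:&\quad q^h,\ b^h_{1s},\dots,b^h_{\lambda s},\ v_{h+s-1}&&(1\le s\le\mu).
\end{aligned}
$$
We drop the superscript $h$ when only one switch is considered (see Figure 1). Note that $2m\le n\le12m$.

```
 u(h) ---- a12 --- a11           b11 --- b21 ---- v(h)
  |                   \         /                  |
  |                    p ----- q                   |
  |                   /         \                  |
 u(h+1) -- a22 --- a21           b12 --- b22 ---- v(h+1)
```
*Figure 1: A switch of $I_m(2,2)$. The vertices $a_{rs}$ and $b_{rs}$ form a cluster.*

For $J\subseteq\{1,\dots,m\}$, let $W_J$ consist of all vertices in singleton clusters, the $a$-vertices of the switches in $J$, and the $b$-vertices of the other switches. The cheap edges induce two components on $W_J$. The first, $L_J$, consists of the left core and the selected vertices of the switches in $J$. The second, $R_J$, consists of the remaining vertices of $W_J$.

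**Lemma 6.** In $I_m(\lambda,\mu)$ we have $z^*=|K|$. In each relaxation, the cutoff forces $x_{ij}=0$ on all edges that are not cheap.

**Proof.** A cheap path between the cores must traverse, in some switch, a whole left leg $r$ and a whole right leg $s$. It then contains both $a_{rs}$ and $b_{rs}$. Thus no solution uses only cheap edges, and $z^*\ge|K|$. Joining spanning trees of $L_J$ and $R_J$ by one edge gives a solution of cost $|K|$. The second statement follows from (2). ∎

**Proposition 7.** Let $V_1=\{u_1\}$.

a) On $I_m(1,1)$, $T^0(usub)=1$.

b) On $I_m(2,1)$, $T^0(dcut)\le m+1$.

c) On $I_m(2,2)$, $T^0(mflow)\le2m+1$.

**Proof.** By Lemma 6, only cheap edges and their arcs need be considered.

a) Constraints (4) give $x_{ij}\le\min\{y_i,y_j\}$. Hence each switch contributes at most $2y_{a_{11}}+1+2y_{b_{11}}=3$ to $x(E)$. By (4), the left core contributes at most $m-1$. Thus $x(E)\le4m-1$, whereas $|K|-1=4m$.

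b) In switch $h$, write $a_r,b_r$ for $a_{r1},b_{r1}$, and put $\omega_h=w_{b_2v}$. By (9), the arcs entering $v$ from the other switches have total value $1-\omega_h$. Apply (7) with $i=v$ to the sets
$$
\{v,b_2\},\qquad\{v,b_2,b_1\},\qquad\{v,b_2,b_1,q,p,a_1,a_2\}.
$$
Apart from those arcs into $v$, the arcs entering these sets end at $b_2$, at $b_1$, and at $a_1$ or $a_2$, respectively. By (9),
$$
\omega_h\le y_{b_2},\qquad\omega_h\le y_{b_1},\qquad\omega_h\le y_{a_1}+y_{a_2}.\tag{16}
$$
Adding these gives $3\omega_h\le2$. Now branch successively on $\omega_1,\dots,\omega_m$. Each node with $\omega_h=1$ is empty, and the node where all are zero violates (9) for $v$.

c) Let $f$ be the flow to the cluster $\{v_1\}$. Branch successively on $f_{p^hq^h}$ for $h=1,\dots,m$. The node where all are zero is empty, since no flow can reach the right core.

Consider a node with $f_{pq}=1$. Then $f_{qp}=0$ by (6) and (13). Let $\varphi_r$ be the net flow along left leg $r$ toward $p$, and $\psi_s$ the net flow along right leg $s$ away from $q$. Conservation gives
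$$\varphi_1+\varphi_2=\psi_1+\psi_2=1.$$
By (9) and (13), $\varphi_r\le y_{a_{rs}}$ and $\psi_s\le y_{b_{rs}}$. Hence $\varphi_r+\psi_s\le1$ for all four pairs $(r,s)$. The four left-hand sides sum to 4, so all these inequalities are tight. It follows that $\varphi_r=\psi_s=1/2$ and $y_{a_{11}}=1/2$. One branching on $y_{a_{11}}$ therefore closes this node. ∎

When cuts are allowed, the advantage in b) does not require $w$ to be integer. In the presence of the cutoff, (16) shows that the disjunction on $y_{b_1}$ yields the cut $\omega_h\le y_{a_2}$. The disjunction on $y_{b_2}$ then yields $\omega_h\le0$. So $2m$ split cuts on vertex variables prove optimality at the root node.

## 5 Two lower bounds based on midpoints

The following is the hiding set argument of [12, 13].

**Lemma 8.** Let $X$ be a set of integer points satisfying the cutoff. If the midpoint of any two distinct points of $X$ lies in $\mathcal Q_F$, then $T(F)\ge|X|$.

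**Proof.** Every integer point satisfies the branching inequalities of some leaf. If two points of $X$ reached the same leaf, their midpoint would show that this leaf is not empty. ∎

Fix a switch $h_0$. Let $\mathcal J$ be the family of subsets of $\{1,\dots,m\}\setminus\{h_0\}$ of size $\lfloor(m-1)/2\rfloor$. No member of $\mathcal J$ contains another, and
$$
N_m:=|\mathcal J|\ge\frac{2^{m-1}}m\ge\frac{2^{n/12}}n.
$$

For $J\in\mathcal J$, define a graph $H_J$ on $W_J$ as follows. On $R_J$, take any spanning tree of cheap edges. On $L_J$, take all cheap edges, except that when $\lambda=2$ the core edges $\{u_h,u_{h+1}\}$ with $h\in J$ are omitted.

The graph $H_J$ has components $L_J$ and $R_J$, and exactly one cycle $C_J$. This cycle contains all vertices of the left core. When $\lambda=2$, it also contains $p^h$ for every $h\in J$. The incidence vector $(x^J,y^J)$ of $H_J$ satisfies (1) and (2), and has cost $|K|-1=z^*-1$.

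In both proofs below, we show that a constraint violated by one of these points has slack $-1$ there and slack at least 1 at every other point. All midpoints then satisfy it.

**Proposition 9.** On $I_m(1,1)$, $T(ucut)\ge N_m$.

**Proof.** Suppose that $(x^J,y^J)$ violates (3) for a set $S$. Then the slack is $-1$, no edge of $H_J$ lies in $\delta(S)$, and $S\cap W_J$ is either $L_J$ or $R_J$.

Let $J'\ne J$ be in $\mathcal J$, and let $h$ belong to exactly one of $J,J'$. In $H_{J'}$, a path of edges of switch $h$ joins $p^h$ to a core vertex. The two ends of this path lie in different components of $H_J$, so the path meets $\delta(S)$. There are at least two such indices $h$. Hence $x^{J'}(\delta(S))\ge2$, and the slack at $J'$ is at least 1. Lemma 8 applies. ∎

**Proposition 10.**

a) On $I_m(2,1)$ and $I_m(2,2)$, $T(dcsub)\ge N_m$ for every root outside the left core.

b) On $I_m(2,1)$, $T(ucsub)\ge N_m$.

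c) On $I_m(2,2)$, $T(dcsub)\ge N_m$ for every root.

**Proof.**

a) If the root cluster belongs to a switch, take that switch as $h_0$. Then, for every $J\in\mathcal J$, the selected vertex of $V_1$ lies in $R_J$. Orient the tree on $R_J$ away from this vertex. Orient $C_J$ cyclically, and the other edges on $L_J$ away from $C_J$. This defines an integer point $(x^J,y^J,w^J)$ satisfying (1), (2), (6) and (9). Only (5) can be violated.

Let $S$ contain a cluster. Let $\kappa_J\ge1$ be the number of components of the subgraph of $H_J$ induced by $S\cap W_J$. Put $\gamma_J=1$ if this subgraph contains $C_J$, and $\gamma_J=0$ otherwise. The slack of (5) is
$$
y^J(S)-1-x^J(E(S))=\kappa_J-\gamma_J-1.
$$
If it is negative, then it equals $-1$ and $\kappa_J=\gamma_J=1$. In this case $S\cap W_J$ contains the vertices of $C_J$ and is contained in $L_J$. Consequently, $S$ contains the left core, and
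$$
p^h\in S\iff h\in J.
$$

Let $J'\ne J$ be in $\mathcal J$. For $h\in J'\setminus J$, the vertex $p^h$ lies on $C_{J'}$ but not in $S$, so $\gamma_{J'}=0$. For $h\in J\setminus J'$, the set $S$ contains both $p^h\in R_{J'}$ and $u_1\in L_{J'}$, so $\kappa_{J'}\ge2$. Indices of both kinds exist. Hence the slack at $J'$ is at least 1, and Lemma 8 applies.

b) Formulation *ucsub* does not involve the root. By Lemmas 1 and 2, $T(ucsub)$ is at least $T(dcsub)$ with root $\{v\}$, to which a) applies.

c) The exchanges $u_h\leftrightarrow v_h$, $p^h\leftrightarrow q^h$ and $a^h_{rs}\leftrightarrow b^h_{sr}$ preserve the clusters and costs of $I_m(2,2)$. A root in the left core is thus equivalent to one in the right core. ∎

Practical algorithms also use cuts specific to the problem. Two large classes of such cuts do not affect these bounds. The first consists of all valid inequalities for the generalized subgraph polytope of [10].

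**Proposition 11.** Propositions 9 and 10 remain true if the formulations are strengthened by all inequalities in $(x,y)$ of the following kinds:

a) those valid for all binary points satisfying (1) and $x_{ij}\le\min\{y_i,y_j\}$;

b) those valid for all GMSTP solutions and involving only vertices and edges within a union of fewer than $m$ clusters.

**Proof.** It suffices to show that each $(x^J,y^J)$ satisfies these inequalities, since the midpoints then do too. This is immediate for a).

For b), let $U$ be the union of clusters. The cycle $C_J$ visits at least $m$ clusters, so $H_J$ induces a forest on $U\cap W_J$. Choose $t\in W_J\setminus U$. Join $t$ to one vertex of each component of this forest, and to every other vertex of $W_J\setminus U$. The result is a GMSTP solution that agrees with $(x^J,y^J)$ on all variables in the inequality. ∎

## 6 An instance for variable branching

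Proposition 4 uses general disjunctions, and we now show that single variables cannot replace them. The argument combines independent blocks, like the disjoint triangles of Basu, Conforti, Di Summa and Jiang [1].

The instance $D_m$ has a root cluster $\{o\}$ and $m$ *blocks*. Each block has three clusters $\{g_1,g_2\}$, $\{d_{11},d_{12}\}$ and $\{d_{21},d_{22}\}$. The edges $\{o,g_s\}$ and $\{g_s,d_{st}\}$, for $s,t\in\{1,2\}$, are cheap and cost 1. All others cost 2. Thus $n=6m+1$ and $|K|=3m+1$.

**Proposition 12.** On $D_m$, $T^0(ucsub)=1$ and $T^0(dsub)\ge(4/3)^m$.

**Proof.**

a) Apply (5) to $\{o,g_1,g_2\}$ and to the two sets $\{g_s,d_{s1},d_{s2}\}$. The cheap edges of a block have total value at most $1+y_{g_1}+y_{g_2}=2$. By (2), every point of $\mathcal Q_{ucsub}$ therefore costs at least $6m-2m=4m$.

For $s,t\in\{1,2\}$, let *pattern* $(s,t)$ consist of the arcs $(o,g_s)$, $(g_s,d_{st})$ and $(o,d_{3-s,t})$, with their edges and end vertices. It costs 4. Choosing one pattern in every block gives $4^m$ solutions of cost $4m$. Hence $z^*=4m$ and $T^0(ucsub)=1$.

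b) The *fractional pattern* gives value $1/2$ to the six vertices of a block, to its six cheap edges, and to the corresponding arcs directed away from $o$. It costs 3. Using it in one block and ordinary patterns elsewhere gives a point of cost $z^*-1$ satisfying (1), (2), (6) and (9). Every vertex $i$ with $y_i>0$ is reached from $o$ by a path whose arcs have value at least $y_i$. Thus (15), and hence (4), holds, and the point lies in $\mathcal Q_{dsub}$.

Take a tree for *dsub* that branches on single variables. Each of the $4^m$ solutions satisfies the branching inequalities of one leaf. Suppose that the solutions reaching some leaf exhibit all four patterns in some block. A variable of this block that is fixed at the leaf must have the same value in all four patterns. Such a variable is zero in all four, and is also zero in the fractional pattern. Substituting the fractional pattern in one of these solutions then shows that the leaf is not empty, a contradiction.

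Each leaf therefore receives at most $3^m$ of the $4^m$ solutions. ∎

## 7 Two rankings

Assign *level* 1 to *ucut*, level 2 to *usub* and *ucsub*, level 3 to *dcut*, *dsub*, *dcsub* and *fcut*, and level 4 to *mflow*. In the two theorems below, both formulations use the same root. A *restricted family* is an infinite family of instances with clusters of size at most two and costs in $\{1,2\}$.

**Theorem 13.** Let $F,F'$ be two of the eight formulations.

a) If the level of $F$ is at least that of $F'$, then $T(F)\le3n^2\rho^2\,T(F')$ on every instance.

b) If the level of $F$ is greater than that of $F'$, there is a restricted family on which $T^0(F)\le n$ and $T(F')\ge2^{n/12}/n$.

**Proof.**

a) By Lemmas 1 and 2, each of *ucut*, *ucsub*, *dcsub* and *mflow* has the smallest value of $T$ among the formulations of its own or a lower level. By the same lemmas and Propositions 3 and 4, every formulation is within a factor $\rho(1+2n^2\rho)\le3n^2\rho^2$ of the best one on its level.

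b) Use $I_m(1,1)$, $I_m(2,1)$ or $I_m(2,2)$ according as $F'$ has level 1, 2 or 3, with root $\{u_1\}$. Propositions 9 and 10 give the lower bound for the best formulation on that level, hence for $F'$. Proposition 7 gives the upper bound for the weakest formulation on the next level. It passes to every higher formulation by Lemmas 1 and 2 and by Proposition 3 with $|V_1|=1$. ∎

For variable branching, order six classes of formulations by the two chains
$$
\begin{gathered}
ucut<usub<ucsub<\{dcsub,fcut\}<mflow,\\
usub<\{dcut,dsub\}<\{dcsub,fcut\}.
\end{gathered}
$$
The classes *ucsub* and $\{dcut,dsub\}$ are incomparable.

**Theorem 14.** Let $F,F'$ be two of the eight formulations.

a) If $F$ is in the class of $F'$ or in a higher class, then $T^0(F)\le\rho\,T^0(F')$ on every instance.

b) In every other case, there is a restricted family on which $T^0(F')\le n$ and $T^0(F)\ge2^{\Omega(n)}$.

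**Proof.**

a) This follows from Lemmas 1 and 2 and Proposition 3.

b) If $F'$ has a greater level than $F$, use Theorem 13b. In the remaining cases, $F\in\{usub,dcut,dsub\}$ and $F'\in\{ucsub,dcsub,fcut\}$. On $D_m$, Lemmas 1 and 2 and Proposition 12 give $T^0(F')=1$ and $T^0(F)\ge(4/3)^m$. ∎

Except possibly for those against *ucut*, these separations have the largest possible order in the exponent. Indeed, enumerating all clusters produces at most $2^n$ nodes. At each of them, the other seven formulations imply (4), using the proof of Proposition 3 for *dcut*. They then reduce to Edmonds' description [7] of the spanning tree polytope, so the node is empty.

Finally, the projection of $\mathcal Q_{dcsub}$ on $(x,y)$ is $\mathcal Q_{ucsub}$ for every root [8], so the root has no effect on its bound. It does have an effect on tree size.

**Corollary 15.** Let $F$ have level 3.

a) On $I_m(2,1)$, $T^0(F)\le m+1$ with root $\{u_1\}$, whereas $T(F)\ge2^{m-1}/m$ with root $\{v\}$.

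b) On $I_m(2,2)$, $T(F)\ge2^{m-1}/m$ with every root, whereas $T^0(mflow)\le2m+1$ with root $\{u_1\}$.

c) On every instance, $T(mflow)$ with any root is at most $T(F)$ with the best root.

**Proof.** Combine Lemmas 1 and 2 with Propositions 5, 7 and 10. ∎

## 8 Conclusion

We have decided, for every ordered pair of the eight formulations, whether the smallest trees of one are polynomially bounded by those of the other. Figure 2 shows the answer with and without general disjunctions and split cuts. Once these are allowed, the gap between subpacking and cluster subpacking constraints costs only a polynomial factor. The choice among edge, arc and flow variables, on the other hand, can cost an exponential factor even when the root bound is unchanged. We do not know whether $T(mflow)$ can itself change superpolynomially with the root. Since that formulation has polynomially many constraints, hiding sets cannot show such a change.

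```
   Variable branching               Branch-and-cut

         mflow                          mflow
           |                              |
      dcsub, fcut              dcut, dsub, dcsub, fcut
        /     \                           |
    ucsub   dcut, dsub               usub, ucsub
        \     /                           |
         usub                           ucut
           |
         ucut
```
*Figure 2: The two rankings. Higher formulations are stronger, and every line is an exponential separation.*
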